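# An Exact Criterion for the Simulation of Conditioned Semimartingales on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial bridge of Jensen and Sommer simulates a manifold valued semimartingale conditioned on its endpoint by adding a drift towards the target. We determine when this scheme is valid up to and including the terminal time. The manifold is any complete Riemannian manifold. The driving Itô semimartingale has bounded, uniformly elliptic covariance, may jump, and need not be Markov. We prove that the original law and the volume mixture of the guided laws are equivalent where an explicit energy of the covariance and the jumps is finite, and mutually singular where it is infinite. The likelihood ratio is explicit and needs no local time at the cut locus. For continuous semimartingales satisfying a moment condition, the resulting importance sampling formula holds at every target point.

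## 1. Introduction

Clark [6] and Delyon and Hu [9] simulate a Euclidean diffusion conditioned on $X_T=v$ by adding the drift $(v-X_t)/(T-t)$ and reweighting the paths. Jensen and Sommer [13] carry this method over to the stochastic development $X$ of a Euclidean diffusion $Z$ on a Riemannian manifold, using the drift $\operatorname{Log}_{X_t}v/(T-t)$. Before time $T$ the method is justified by Girsanov's theorem. The difficulty lies at $T$, where the drift blows up and the laws may become singular.

We give a necessary and sufficient condition for validity on the closed interval $[0,T]$. If $C_t$ is the instantaneous covariance of the continuous martingale part of $Z$, the condition is finiteness of

$$
S=\iint_{0<s<u<T}\frac{|C_u-C_s|^2}{(T-s)^2}\,du\,ds+\sum_{0<t<T}\frac{|\Delta Z_t|^2}{T-t}. \tag{1}
$$

The weighted guided processes reproduce the part of the law carried by $\{S<\infty\}$. No choice of weights, integrated over the target against volume, reproduces any of the rest.

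### 1.1 Guided proposals

The main result of [13], Theorem 4.3, concerns $dZ=b(t,Z)dt+\sigma(t,Z)dW$ with $\sigma$ and $\sigma^{-1}$ bounded and differentiable. It compares the conditioned process with the guided process $Y$ on the intervals $[0,t]$, $t<T$, and expresses $\mathbb E[f(X)\mid X_T=v]$ as a limit of ratios $\mathbb E[f(Y)\varphi_t]/\mathbb E[\varphi_t]$. The limit is removed only for Brownian motion. The argument uses transition densities of $X$, a Lyapunov bound and hypotheses on the cut locus.

We obtain the formula

$$
\mathbb E[f(X)\mid X_T=v]=\frac{\mathbb E[f(Y)\varphi_T]}{\mathbb E[\varphi_T]} \tag{2}
$$

without these hypotheses, giving weight zero to runs of $Y$ that escape to infinity. Theorem 4.1 is the exact criterion and concerns almost every $v$. Theorem 4.2 gives (2) at every $v$ under a sufficient condition, which covers Hölder continuous $\sigma$ and drifts of linear growth. Our weight contains a random determinant that is absent in [13]. Example 7.3 shows that it cannot be omitted.

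### 1.2 Bridge sampling and density estimation

With our normalization, $\mathbb E[\varphi_T]$ is the density of $X_T$ at $v$. One simulation therefore estimates both conditional expectations and likelihoods. The weight does not involve the differential of $C$, so it applies when the covariance is path dependent or is not a semimartingale. We make no claim about its variance, which can be infinite already in Euclidean space [22].

### 1.3 Outline

Section 2 collects background and earlier work, and Section 3 constructs the guided laws. The two theorems are stated in Section 4. Section 5 treats the distance to the target, Section 6 proves the theorems, and Section 7 gives examples.

### 1.4 Notation and conventions

The following assumptions hold throughout.

- $\mathcal M$ is a complete connected $d$-dimensional Riemannian manifold with volume measure $dv$.
- $\Omega$ is the space of càdlàg paths $[0,T)\to\mathbb R^{d'}$ for some $d'$, and $\mathbb P$ is a probability on it. It may be the path space of $Z$, or carry further variables. The right-continuous coordinate filtration $(\mathcal F_t)_{t<T}$ is augmented by the subsets of countable unions of $\mathbb P$-null sets from $\bigcup_{t<T}\mathcal F_t$, as in [21]. All our measures are absolutely continuous with respect to $\mathbb P$ on each $\mathcal F_t$, so the same processes are defined under all of them.
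- $Z_t=Z_0+\int_0^tb_sds+M_t+J_t+Z^\sharp_t$ is an $\mathbb R^d$-valued semimartingale. Here $M$ is a continuous local martingale with covariation $C_t\,dt$, $J$ is the compensated sum of the jumps of size at most $1$, and $Z^\sharp$ is the sum of the other jumps.
- $b$ and $C$ are predictable, $C$ and $A=C^{-1}$ are bounded, and $\int_0^T|b|^2dt<\infty$ $\mathbb P$-a.s. The jumps have compensator $\nu_t(dz)dt$ with $\int(1\wedge|z|^2)\nu_t(dz)$ bounded.
- $U$ is the development of $Z$ in the orthonormal frame bundle $\pi:\mathcal{OM}\to\mathcal M$, started at a fixed frame over $x_0$, and $X=\pi(U)$. It does not explode: $X_T=\lim_{t\uparrow T}X_t$ exists $\mathbb P$-a.s.
- For a target $v$, put $r_t=\operatorname{dist}(X_t,v)$. Let $\ell(u)=u^{-1}\operatorname{Log}_{\pi(u)}v$ if $\pi(u)\notin\operatorname{Cut}(v)$, and $\ell(u)=0$ otherwise. Write $\ell_t=\ell(U_t)$ and $\ell_{t-}=\ell(U_{t-})$.
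- For a vector process, $[N]$ and $\langle N\rangle$ are summed over the coordinates. $K$ and $c$ denote positive constants.

## 2. Background

### 2.1 Riemannian geometry

The cut locus is closed and has volume zero, and $x\in\operatorname{Cut}(v)$ if and only if $v\in\operatorname{Cut}(x)$. The function $\operatorname{dist}(\cdot,v)^2$ is smooth off $\operatorname{Cut}(v)$, with gradient $-2\operatorname{Log}_xv$ at $x$. It is also locally semiconcave [19]: near any point, in coordinates, it is a concave function plus a smooth one.

Call $v$ *admissible* if $\{t:X_t\in\operatorname{Cut}(v)\}$ is a.s. Lebesgue null. By Fubini's theorem, almost every $v$ is admissible.

If $Z$ is continuous, every $v$ is admissible. Indeed, after stopping in a chart, the drift of $X$ can be removed by an equivalent change of measure. By Krylov's estimate [15, Chapter 2], a continuous martingale with bounded, uniformly elliptic covariance spends zero time in any Lebesgue null set.

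### 2.2 Stochastic development and the geometric Itô formula

Let $H_1,\dots,H_d$ be the fundamental horizontal fields on $\mathcal{OM}$. The development solves $dU=H_i(U)\circ dZ^i$ in the Marcus sense [2, 16]. At a jump, $U$ follows the flow of $\Delta Z^iH_i$ for unit time, so $X$ moves along a geodesic. For smooth $G$ on $\mathcal{OM}$,

$$
dG(U)=H_iG(U_-)\,dZ^i+\tfrac12H_iH_jG(U)\,C^{ij}dt+\big(\Delta G(U)-H_iG(U_-)\Delta Z^i\big). \tag{3}
$$

We say that a locally square integrable martingale $N$ has *bounded rate* if $d\langle N\rangle\le K\,dt$. If $G$ has compact support, Taylor's formula and compensation of the jumps turn (3) into

$$
dG(U)=H_iG(U_-)\,dM^i+\beta\,dt+dJ^G,\qquad|\beta|\le K(1+|b|), \tag{4}
$$

where $J^G$ is a purely discontinuous martingale of bounded rate with bounded jumps.

### 2.3 Martingales near the terminal time

Call a function $f$ *regular at $T$* if it has a limit $f_T$ and $f_t-f_T=O((T-t)^\theta)$ for every $\theta<1/2$. We use two standard facts.

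**(M1)** Let $L$ be a locally square integrable martingale on $[0,T)$ with $\langle L\rangle\le KI$, where $I$ is increasing. Then a.s. $L$ converges on $\{I_T<\infty\}$, and $L_t=o(I_t)$ on $\{I_T=\infty\}$. See [17].

**(M2)** Martingales of bounded rate are a.s. regular at $T$, by Doob's inequality on $[T-2^{-k},T)$ and the Borel–Cantelli lemma. Primitives of square integrable functions are regular at $T$, by the Cauchy–Schwarz inequality.

### 2.4 Related constructions

In Euclidean space, absolute continuity on $[0,T]$ is proved in [9] for elliptic diffusions with $C^{1,2}$ diffusion coefficient. Marchand [20] extends this to linear partial observations, and the determinant in our weight has its counterpart there. The guided proposals of [5, 7, 23] treat Markov processes, with an auxiliary process whose covariance matches at the endpoint. Ruzayqat and Awadelkarim [22] construct other proposals, with bounded weights, for elliptic diffusions.

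On manifolds, the radially guided Brownian motion is Thompson's Fermi bridge [25]. Corstanje, van der Meulen, Schauer and Sommer [8] prove equivalence on $[0,T]$ for Brownian motion with smooth drift on a compact manifold, guided by the heat kernel, and for its images under diffeomorphisms. These results do not cover a general development, which is not Markov on $\mathcal M$ and whose covariance at time $T$ is not determined by $X_T$. For the existence of densities of non-Markov Itô processes, see for instance Fournier and Printems [11].

Our proof of Theorem 4.1 randomizes the target, as in Baudoin's conditioned equations [4]. It then combines the conditionally Gaussian filter of Liptser and Shiryaev [18] with the criterion of Kabanov, Liptser and Shiryaev [14]. The proof of Theorem 4.2 starts from Itô's formula for a Gaussian kernel, as in [9, 20].

## 3. A Girsanov change of measure

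For a predictable $\mathbb R^d$-valued process $g$, locally square integrable on $[0,T)$, put

$$
D^g_t=\exp\Big(\int_0^tg^\top A\,dM-\frac12\int_0^tg^\top Ag\,ds\Big).
$$

If $D^g$ is a martingale on $[0,T)$, the measures $D^g_t\,\mathbb P|_{\mathcal F_t}$ extend to a unique probability $\mathbb P^g$ on $\Omega$ [21]. Under $\mathbb P^g$, the process $\widehat M=M-\int g\,dt$ is a local martingale with covariation $C\,dt$. Since $D^g$ is continuous, jump compensators and purely discontinuous local martingales are unaffected [12, Section III.3].

The next lemma is a case of the criterion in [14].

**Lemma 3.1.** *Two such measures $\mathbb P^g$ and $\mathbb P^{g'}$ are equivalent on $E=\{\int_0^T|g-g'|^2dt<\infty\}$, with $d\mathbb P^g/d\mathbb P^{g'}=\lim_{t\uparrow T}D^g_t/D^{g'}_t$. They are mutually singular on $E^c$.*

*Proof.* Under $\mathbb P^{g'}$ the ratio is $\exp(L-\frac12\langle L\rangle)$ for a continuous local martingale $L$, with $\langle L\rangle$ comparable to $\int|g-g'|^2dt$. By (M1), its limit $R$ lies in $(0,\infty)$ on $E$ and is $0$ on $E^c$, $\mathbb P^{g'}$-a.s. By symmetry, $R\in(0,\infty)$ on $E$ and $R=\infty$ on $E^c$, $\mathbb P^g$-a.s. Now use the Lebesgue decomposition $\mathbb P^g=R\,\mathbb P^{g'}+\mathbb P^g(\,\cdot\cap\{R=\infty\})$ [10, Theorem 4.3.5]. ∎

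On a general manifold the guided process might escape to infinity, so we construct it by localization. Let

$$
\tau_n=\inf\Big\{t<T:\operatorname{dist}(x_0,X_t)>n\ \text{ or }\int_0^t|b|^2ds>n\Big\},\qquad\inf\emptyset=T.
$$

The drift $g^{v,n}_t=1_{\{t\le\tau_n\}}\ell_{t-}/(T-t)$ is bounded on compact subintervals of $[0,T)$, so it defines a probability $\mathbb Q^{v,n}$. By Lemma 3.1, $\mathbb Q^{v,n}$ and $\mathbb Q^{v,n+1}$ agree on $\{\tau_n=T\}$. The *guided law* is the increasing limit

$$
\mathbb Q^v=\lim_{n\to\infty}\mathbb Q^{v,n}(\,\cdot\cap\{\tau_n=T\}).
$$

Under $\mathbb Q^v$, the process $X$ is the radial bridge $Y$ of [13], except that runs with unbounded range or with $\int_0^T|b|^2dt=\infty$ are discarded. Thus $\mathbb Q^v$ has mass at most one. It is a probability if $\mathcal M$ is compact and $b$ is bounded; see also Proposition 5.3.

We write $\mathbb E^v$ and $\mathbb E^{v,n}$ for integrals against these measures, and $D^v$ for $D^g$ with $g_t=\ell_{t-}/(T-t)$. We choose $D^v$ jointly measurable in $v$ and the path [24]. Then $v\mapsto\mathbb Q^v$ is a kernel, and we set

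$$
\mathbb Q=\int_{\mathcal M}\mathbb Q^v\,dv .
$$

## 4. Bridge simulation on manifolds

For a bounded measurable matrix function $f$ on $[t_0,T)$, define the running average

$$
\bar f_t=(T-t)\Big(\frac{\mathrm{Id}}{T-t_0}+\int_{t_0}^t\frac{f_s}{(T-s)^2}\,ds\Big). \tag{5}
$$

It is a convex combination of $\mathrm{Id}$ and past values of $f$, and $(T-t)\,d\bar f=(f-\bar f)\,dt$. For $\bar A$ we take $t_0=0$.

Let $\gamma(z;\Lambda)=(2\pi)^{-d/2}(\det\Lambda)^{1/2}e^{-z^\top\Lambda z/2}$. The weight is

$$
\varphi_t=\frac{q_t}{D^v_t},\qquad q_t=1_{\{X_t\notin\operatorname{Cut}(v)\}}\,\gamma\Big(\ell_t;\frac{\bar A_t}{T-t}\Big). \tag{6}
$$

### 4.1 Guided bridges

**Theorem 4.1.** *Let $S$ be given by (1).*

*(i) For almost every $v$, $\varphi_t$ converges $\mathbb Q^v$-a.s. on $\{S<\infty\}$ to a limit $\varphi_T\in(0,\infty)$. For all measurable $F\ge0$ on $\Omega$ and $h\ge0$ on $\mathcal M$,*

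$$
\mathbb E[F\,h(X_T);\,S<\infty]=\int_{\mathcal M}h(v)\,\mathbb E^v[F\varphi_T;\,S<\infty]\,dv. \tag{7}
$$

*(ii) $\mathbb P$ and $\mathbb Q$ are mutually singular on $\{S=\infty\}$.*

*(iii) The following are equivalent:*

- *(a) $S<\infty$ $\mathbb P$-a.s.;*
- *(b) $X_T$ has a density $p_T$, and $\mathbb P(\,\cdot\mid X_T=v)\ll\mathbb Q^v$ for almost every $v$ with $p_T(v)>0$.*

*In that case $p_T(v)=\mathbb E^v[\varphi_T;S<\infty]$ almost everywhere. For almost every $v$ with $p_T(v)>0$, the conditional law is equivalent to the restriction of $\mathbb Q^v$ to $\{S<\infty\}$, with density $\varphi_T/p_T(v)$.*

The proof, in Section 6, runs as follows. In a chart, the Girsanov density of the guided process is essentially a Gaussian function of the target. Averaging over a Gaussian target therefore gives a measure that differs from $\mathbb P$ by an explicit adapted drift. Under either measure, this drift is square integrable exactly when $S<\infty$, and Lemma 3.1 applies.

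### 4.2 The case of continuous semimartingales

A conditional law is determined only for almost every $v$. To treat a prescribed target, we show that it has a continuous version. We assume that, for some $p\in(d,\infty]$ and some random matrix $C_T$,

$$
\sup_{t<T}\|b_t\|_{L^{2p}(\mathbb P)}<\infty,\qquad\int_0^T\frac{\|C_t-C_T\|_{L^p(\mathbb P)}}{(T-t)^{1+d/(2p)}}\,dt<\infty. \tag{8}
$$

**Theorem 4.2.** *Let $Z$ be continuous and assume (8).*

*(i) For every $v$, $\varphi_t$ converges $\mathbb Q^v$-a.s. and in $L^1(\mathbb Q^v)$ to a limit $\varphi_T$.*

*(ii) The function $p_T(v)=\mathbb E^v[\varphi_T]$ is a continuous density of $X_T$. On $\{p_T>0\}$, the measures $\varphi_T\mathbb Q^v/p_T(v)$ are a version of $\mathbb P(\,\cdot\mid X_T=v)$, and the law of $X$ under them is weakly continuous in $v$. For every such $v$ and every bounded continuous $f$ on $C([0,T],\mathcal M)$,*

$$
\lim_{\epsilon\downarrow0}\mathbb E\big[f(X)\mid\operatorname{dist}(X_T,v)<\epsilon\big]=\frac{\mathbb E^v[f(X)\varphi_T]}{\mathbb E^v[\varphi_T]}.
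$$

*(iii) For every $v$, we have $\varphi_T>0$ $\mathbb Q^v$-a.s. on the event that $b$ is bounded and $C_t$ converges at rate $O((T-t)^\eta)$ for some $\eta>0$.*

In the setting of [13], the two theorems give the following.

**Corollary 4.3.** *Let $dZ=b(t,Z)dt+\sigma(t,Z)dW$ on $[0,T]$, with $Z_0$ fixed and $\sigma,\sigma^{-1}$ bounded.*

*(i) If $b$ is locally bounded and $\sigma$ is differentiable, then for almost every $v$ with $\mathbb Q^v\neq0$ the conditional law is equivalent to $\mathbb Q^v$ on $[0,T]$, and (2) holds.*

*(ii) If $b$ has linear growth and $\sigma$ is Hölder continuous, the same is true for every $v$ with $\mathbb Q^v\ne0$.*

*Proof.* The path $Z$ is regular at $T$ under $\mathbb P$ by (M2), and under $\mathbb Q^v$ by Proposition 5.2 below. In both cases $b(t,Z_t)$ is therefore bounded and $C_t$ converges at a polynomial rate. Hence $S<\infty$ under both measures, and Theorem 4.1 gives (i).

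In (ii), $Z$ has bounded moments of all orders and $\|Z_t-Z_T\|_p\le K_p(T-t)^{1/2}$. If $\eta\le1$ is the Hölder exponent of $\sigma$, then (8) holds for finite $p>d/\eta$, and Theorem 4.2 applies. ∎

If the drift is bounded, the proviso $\mathbb Q^v\ne0$ is automatic by Proposition 5.3.

## 5. Radial part of the guided process

### 5.1 A bound across the cut locus

We need only an inequality for the radial process, and semiconcavity provides it.

**Lemma 5.1.** *Let $v$ be admissible. There is $K=K(v,n)$ such that, on $[0,\tau_n)$,*

$$
d(r^2)\le-2\,\ell_-\cdot dZ+K\,d[Z], \tag{9}
$$

*in the sense that the difference of the two sides is the differential of a monotone process.*

*Proof.* Let $f=\operatorname{dist}(\cdot,v)^2$, and let $B$ be the closed ball of radius $n+1$ about $x_0$. Mollify $f$ in finitely many charts and patch with a fixed partition of unity. Since $f$ is locally Lipschitz and semiconcave, this gives smooth $f_\epsilon\to f$ uniformly on $B$, with $|\nabla f_\epsilon|\le K$ and $\operatorname{Hess}f_\epsilon\le K$ there. Their derivatives converge to those of $f$ on $B\setminus\operatorname{Cut}(v)$.

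Apply (3) to $f_\epsilon\circ\pi$ before $\tau_n$. The second order term is at most $K\,dt\le K'\,d[Z]$. The jump term is at most $K|\Delta Z|^2$. For $|\Delta Z|\le1$ this follows from Taylor's formula along a geodesic in $B$. For larger jumps it follows from the bounds on $f_\epsilon$ and $\nabla f_\epsilon$.

The set $\{t:X_{t-}\in\operatorname{Cut}(v)\}$ is predictable and Lebesgue null. It does not contribute to integrals against $Z$, whose characteristics are absolutely continuous in time. Letting $\epsilon\to0$, dominated convergence for stochastic integrals gives (9). ∎

### 5.2 Almost sure convergence

**Proposition 5.2.** *Let $v$ be admissible. Then $\mathbb Q^v$-a.s., $r_t=O((T-t)^\theta)$ for all $\theta<1/2$. Moreover, $Z$ and $G(U)$ are $\mathbb Q^v$-a.s. regular at $T$, for every $G\in C_c^\infty(\mathcal{OM})$.*

*Proof.* Work under $\mathbb Q^{v,n}$ and fix $\alpha\in(0,1)$. Up to $\tau_n$,

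$$
dZ=\Big(b+\frac{\ell}{T-t}\Big)dt+dN+dZ^\sharp,
$$

where $N=\widehat M+J$ has bounded rate. We have $|\ell_t|=r_t$ for almost every $t$, and

$$
-2\ell\cdot b\le(1-\alpha)\frac{r^2}{T-t}+\frac{T-t}{1-\alpha}|b|^2 .
$$

Integration by parts in (9) therefore gives, for $t<\tau_n$,

$$
\frac{r_t^2}{(T-t)^\alpha}+I_t\le V_t+L_t,\qquad I_t=\int_0^{t\wedge\tau_n}\frac{r_s^2\,ds}{(T-s)^{1+\alpha}},\qquad L_t=-2\int_0^{t\wedge\tau_n}\frac{\ell_{s-}\cdot dN_s}{(T-s)^\alpha},
$$

where

$$
V_t=K+K\int_0^t|b|^2ds+K\int_0^t(T-s)^{-\alpha}\,d\big([N]+[Z^\sharp]\big)_s .
$$

On $\{\tau_n=T\}$ the process $V$ is a.s. bounded. Indeed, the integral against $[N]$ has finite mean, and $Z^\sharp$ has finitely many jumps. Also $\langle L\rangle\le KI$. By (M1), $I_T=\infty$ is impossible on this event, so $L$ converges and $r_t^2=O((T-t)^\alpha)$.

It follows that $\int_t^Tr_s(T-s)^{-1}ds=O((T-t)^{\alpha/2})$. The remaining claims now follow from (4) and (M2). ∎

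**Proposition 5.3.** *Let $Z$ be continuous and $b$ bounded. Then $\mathbb Q^v\neq0$ for every $v$. If the sectional curvature is also bounded below, then $\mathbb Q^v$ is a probability.*

*Proof.* Take $n>T\sup|b|^2$, so that $\tau_n$ is the exit time from a ball. By (9), up to $\tau_n$ we have $d(r^2)\le K\,dt+dL$, where $L$ has bounded rate under $\mathbb Q^{v,n}$.

Choose $R$ with $\mathbb P(\sup_tr_t\le R)>0$, and take $n>R+1+r_0$. For each $s<T$, the event $\{r\le R\text{ on }[0,s]\}$ has positive $\mathbb Q^{v,n}$-probability. If $s$ is close to $T$, Doob's inequality shows that, with positive conditional probability, $r^2<R^2+1$ from time $s$ up to $\tau_n$. This forces $\tau_n=T$, so $\mathbb Q^v\ne0$.

Under the curvature bound, Hessian comparison gives $\operatorname{Hess}f\le K(1+f)$ off $\operatorname{Cut}(v)$, with $f$ as in Lemma 5.1. Applying Fatou's lemma to the second order term in that proof yields $d(r^2)\le K(1+r^2)dt+dL$, now with $K$ independent of $n$. Gronwall's lemma gives $\mathbb E^{v,n}[r^2_{t\wedge\tau_n}]\le K$. Hence $\mathbb Q^{v,n}(\tau_n<T)\le K(n-r_0)^{-2}\to0$. ∎

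## 6. Proof of Theorems 4.1 and 4.2

### 6.1 Two lemmas on square integrability

For a bounded measurable matrix function $f$ on $[t_0,T)$, put

$$
\mathcal E(f)=\iint_{t_0<s<u<T}\frac{|f_u-f_s|^2}{(T-s)^2}\,du\,ds,\qquad\|f\|_*^2=\int_{t_0}^T\frac{|f_t|^2}{T-t}\,dt .
$$

Whether these are finite does not depend on $t_0$.

**Lemma 6.1.** *$\mathcal E^{1/2}$ satisfies the triangle inequality, and $\mathcal E(f)\le4\|f\|_*^2$. Moreover, $\mathcal E(f)<\infty$ if and only if $\|f-\bar f\|_*<\infty$.*

*Proof.* Use the time variable $\log\frac{T-t_0}{T-t}$. Then $\|\cdot\|_*$ is the norm of $L^2(0,\infty)$, and

$$
\mathcal E(f)=\int_0^\infty e^{-h}\|f_{\cdot+h}-f\|_*^2\,dh,\qquad\bar f_u=e^{-u}\mathrm{Id}+\int_0^ue^{s-u}f_s\,ds,\qquad\bar f'=f-\bar f .
$$

The first two claims follow, as does $\mathcal E(\bar f)\le2\|\bar f'\|_*^2$. Writing $f=\bar f+\bar f'$ gives $\mathcal E(f)^{1/2}\le(2+\sqrt2)\|f-\bar f\|_*$. Conversely, Jensen's inequality gives $\|f-\bar f\|_*^2\le\sup|f-\mathrm{Id}|^2+\mathcal E(f)$. ∎

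**Lemma 6.2.** *Let $y$ be an $\mathbb R^d$-valued semimartingale on $[t_0,T)$ with $(T-t)\,dy=dN+h\,dt$. Suppose that $N$ has bounded rate and $\int_{t_0}^T|h|^2dt<\infty$ a.s. Then, up to a null set,*

$$
\Big\{\int_{t_0}^T|y|^2dt<\infty\Big\}=\Big\{\int_{t_0}^T\frac{d[N]_t}{T-t}<\infty\Big\}.
$$

*On this event, $(T-t)|y_t|^2\to0$ and $\int_{t_0}^T(y^*_t)^2dt<\infty$ a.s., where $y_t^*=1\vee\sup_{s\le t}|y_s|$.*

*Proof.* Put $I_t=\int_{t_0}^t|y|^2ds$. By Itô's formula,

$$
(T-t)|y_t|^2+I_t=(T-t_0)|y_{t_0}|^2+2\int_{t_0}^ty_-\cdot(dN+h\,ds)+\int_{t_0}^t\frac{d[N]_s}{T-s}.
$$

If $I_T=\infty$, the middle term on the right is $o(I_t)$, by (M1) and Cauchy–Schwarz. The last term then diverges.

If $I_T<\infty$, the middle term converges and $\liminf(T-t)|y_t|^2=0$. The last term is increasing, so it has a finite limit. Then $(T-t)|y_t|^2$ converges, necessarily to $0$.

For the final claim we use the pathwise form of Doob's inequality [1]. Let $\eta$ be one of the processes $\pm y^i$. Put $\eta_t^*=1\vee\sup_{s\le t}\eta_s$ and $V=\frac12(\eta^*)^2-\eta^*\eta$. Since $\eta=\eta^*$ holds $d\eta^*$-almost everywhere, integration by parts gives $dV\le-\eta^*_-\,d\eta$. Also $V\ge\frac14(\eta^*)^2-\eta^2$. Integrating $d((T-t)V)$, we obtain

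$$
\frac14\int_{t_0}^t(\eta^*)^2ds\le I_t+(T-t)\eta_t^2+(T-t_0)V_{t_0}+\Big|\int_{t_0}^t\eta^*_-\,(dN^i+h^ids)\Big| .
$$

The first three terms on the right are bounded on $\{I_T<\infty\}$. If the left side diverged, the last term would be of smaller order, again by (M1) and Cauchy–Schwarz. So the left side is bounded. ∎

### 6.2 Averaging over a Euclidean target

Let $x$ be an adapted $\mathbb R^d$-valued process on $[t_0,T)$ with

$$
dx=dm+\beta\,dt+dJ',\qquad dm=\Theta\,dM .
$$

In this subsection we assume that:

- $\Theta$ is a predictable matrix with $\Theta$ and $\Theta^{-1}$ bounded, and $\int_{t_0}^T|\beta|^2dt\le K$;
- $J'$ is a purely discontinuous martingale of bounded rate with bounded jumps;
- $\mathbb E\exp(c\sup_t|x_t|^2)<\infty$ for some $c>0$.

Put

$$
a=(\Theta C\Theta^\top)^{-1},\qquad\Lambda_t=\frac{\bar a_t}{T-t},\qquad S'=\|a-\bar a\|_*^2+\sum_{t_0<t<T}\frac{|\Delta x_t|^2}{T-t}.
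$$

For $w\in\mathbb R^d$, let $g^w_t=1_{\{t>t_0\}}\Theta_t^{-1}(w-x_{t-})/(T-t)$. Its density process is, for $t\ge t_0$,

$$
\widetilde D^w_t=\exp\Big(\int_{t_0}^t\frac{(w-x_-)^\top a\,dm}{T-s}-\frac12\int_{t_0}^t\frac{(w-x)^\top a\,(w-x)}{(T-s)^2}\,ds\Big).
$$

It is a martingale by Novikov's condition on short intervals. Let $\mathsf R^w$ be the corresponding probability. Set $\gamma_0(w)=\gamma(w;\Lambda_{t_0})$ and $\mathsf R=\int\mathsf R^w\gamma_0(w)\,dw$.

**Proposition 6.3.** *Under $\mathsf R^w$, the path $x$ is a.s. regular at $T$, with $x_T=w$. The measures $\mathbb P$ and $\mathsf R$ are mutually singular on $\{S'=\infty\}$ and equivalent on $\{S'<\infty\}$. On the latter event, almost surely,*

$$
\frac{d\mathbb P}{d\mathsf R}=\lim_{t\uparrow T}\frac{\gamma(w-x_t;\Lambda_t)}{\gamma_0(w)\,\widetilde D^w_t}\bigg|_{w=x_T}. \tag{10}
$$

*Proof.* Under $\mathsf R^w$, the process $\xi=x-\int_{t_0}^\cdot(w-x_s)(T-s)^{-1}ds$ is regular at $T$ by (M2). We have $d\frac{w-x}{T-t}=-\frac{d\xi}{T-t}$. Integration by parts gives

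$$
w-x_t=\xi_T-\xi_t+(T-t)\int_{t_0}^t\frac{\xi_s-\xi_T}{(T-s)^2}\,ds+O(T-t),
$$

which proves the first claim.

*The drift under $\mathsf R$.* The logarithm of $\gamma_0(w)\widetilde D_t^w$ is a quadratic polynomial in $w$. Its quadratic part is $-\frac12w^\top\Lambda_tw$. Its linear part is $w\cdot(\Lambda_tx_t+y_t)$, where

$$
y_t=\int_{t_0}^t\frac{a\,dm}{T-s}+\int_{t_0}^t\frac{a\,x}{(T-s)^2}\,ds-\Lambda_tx_t .
$$

Let $\bar D_t=\int\widetilde D_t^w\gamma_0(w)\,dw$, which is the density process of $\mathsf R$. Completing the square gives

$$
\gamma_0(w)\widetilde D_t^w=\bar D_t\,\gamma(w-x_t-\Lambda_t^{-1}y_t;\Lambda_t). \tag{11}
$$

The Gaussian integral $\bar D$ is a smooth function of the coefficients of the polynomial, so Itô's formula may be applied under the integral sign. By (11), this gives

$$
d\bar D=\bar D\,z_-^\top a\,dm,\qquad z=\frac{\Lambda^{-1}y}{T-t}=\bar a^{-1}y .
$$

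Thus $\mathsf R=\mathbb P^g$ with $g=1_{\{t>t_0\}}\Theta^{-1}z_-$, and $\bar m=m-\int z\,dt$ is an $\mathsf R$-martingale.

*Square integrability of the drift.* Since $d\Lambda=a\,(T-t)^{-2}dt$, we have

$$
(T-t)\,dy=(a-\bar a)\,dm-\bar a\,dJ'-\bar a\beta\,dt. \tag{12}
$$

Using $(T-t)\,d\bar a=(a-\bar a)\,dt$, we deduce

$$
(T-t)\,dz=\bar a^{-1}(a-\bar a)\,d\bar m-dJ'-\beta\,dt. \tag{13}
$$

Apply Lemma 6.2 to (12) under $\mathbb P$ and to (13) under $\mathsf R$. The matrices $a$, $\bar a$ and their inverses are bounded, so in both cases $\int d[N]/(T-t)$ is comparable to $S'$. Hence $\{\int|z|^2dt<\infty\}=\{S'<\infty\}$ almost surely under each measure. Lemma 3.1 now gives the singularity and the equivalence, with $d\mathbb P/d\mathsf R=\lim1/\bar D_t$.

*The density.* By (11), the ratio in (10) equals

$$
\bar D_t^{-1}\exp\Big(-(x_T-x_t)\cdot y_t+\tfrac12y_t^\top\Lambda_t^{-1}y_t\Big).
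$$

Work under $\mathbb P$ on $\{S'<\infty\}$. The second term in the exponent tends to $0$ by Lemma 6.2. By the same lemma, (M1) and Cauchy–Schwarz, the process $L=\int y^*_-\,dx$ converges at $T$. Since $dx=dL/y^*_-$ and $1/y^*$ is decreasing, integration by parts gives

$$
y_t^*\,|x_T-x_t|\le\sup_{u>t}|L_u-L_t|\longrightarrow0 .
$$

So the first term also tends to $0$, and (10) follows. ∎

### 6.3 Proof of Theorem 4.1

*Localization.* Cover $\mathcal M$ by countably many relatively compact open sets $O$. Take them so small that $\operatorname{Log}$ is smooth near $\bar O\times\bar O$ and that some $\kappa\in C_c^\infty(\mathcal M;\mathbb R^d)$ is a chart near $\bar O$. For such an $O$, an integer $n$ and a rational $t_0\in[0,T)$, let

$$
\Omega_0=\{\tau_n=T,\ X_T\text{ exists},\ X_t\in O\text{ for all }t\in[t_0,T]\}.
$$

These countably many events cover $\Omega$ up to a $\mathbb P$-null set. By Proposition 5.2, they also cover it up to a $\mathbb Q^v$-null set for every admissible $v$. It therefore suffices to compare $\mathbb P$ and $\mathbb Q$ on one $\Omega_0$.

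Let $G(u)=d\kappa_{\pi(u)}\circ u$, the matrix with columns $H_i(\kappa\circ\pi)(u)$. On $\bar O$ the map $\kappa$ is bi-Lipschitz. For $\pi(u),v\in\bar O$, Taylor's formula gives

$$
G(u)\,\ell(u)=\kappa(v)-\kappa(\pi(u))+O\big(|\kappa(v)-\kappa(\pi(u))|^2\big). \tag{14}
$$

Let $\tau=\inf\{t\ge t_0:X_t\notin\bar O\text{ or }t\ge\tau_n\}$. For $t\ge t_0$, put

$$
x_t=\kappa(X_{t\wedge\tau})+M_t-M_{t\wedge\tau}.
$$

By (4), this process satisfies the assumptions of Section 6.2, with $\Theta_t=G(U_{t-})$ on $(t_0,\tau]$ and $\Theta_t=\mathrm{Id}$ afterwards. The exponential moment is finite because $\kappa$ is bounded and $\sup|M|$ has Gaussian tails. On $\Omega_0$ we have $x=\kappa(X)$.

*Comparison of the two guides.* Let $v\in O$ be admissible and put $w=\kappa(v)$. On $\Omega_0$, the difference $g^w-g^{v,n}$ is bounded on $[0,t_0]$. After $t_0$ it is $O(|w-x_{t-}|^2/(T-t))$, by (14). It is therefore square integrable on $\Omega_0$, both $\mathbb Q^{v,n}$-a.s. by Proposition 5.2 and $\mathsf R^w$-a.s. by Proposition 6.3. By Lemma 3.1, $\mathsf R^w$ and $\mathbb Q^v$ are equivalent on $\Omega_0$, with density $\lim\widetilde D^w_t/D^v_t$.

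Both measures give $X_T=v$ on $\Omega_0$. Also $\mathsf R^w(\Omega_0)=0$ for $w\notin\kappa(O)$, and $\mathbb Q^v(\Omega_0)=0$ for admissible $v\notin O$. Integrating over $v$, with $dw=|\det d\kappa_v|\,dv$, shows that $\mathsf R$ and $\mathbb Q$ are equivalent on $\Omega_0$, and

$$
\frac{d\mathsf R}{d\mathbb Q}=\gamma_0(w)\,|\det d\kappa_v|\,\lim_{t\uparrow T}\frac{\widetilde D^w_t}{D^v_t},\qquad v=X_T,\quad w=\kappa(v). \tag{15}
$$

*Comparison of the two energies.* On $\Omega_0$, the paths $\Theta$ and $Z$ are regular at $T$. This holds under $\mathbb P$ by (4) and (M2), and under $\mathbb Q$ by Proposition 5.2. Fix $\theta\in(1/3,1/2)$. Then

$$
\Theta_T^\top a_t\Theta_T=A_t+O((T-t)^\theta). \tag{16}
$$

The error has finite $\|\cdot\|_*$ norm, and $|A_u-A_s|$ is comparable to $|C_u-C_s|$. By Lemma 6.1, $\|a-\bar a\|_*<\infty$ if and only if $\mathcal E(C)<\infty$.

All but finitely many jumps of $Z$ are smaller than the injectivity radius on $\bar O$. For those after $t_0$, $|\Delta x_t|$ is comparable to $\operatorname{dist}(X_{t-},X_t)=|\Delta Z_t|$. Hence $\{S<\infty\}$ and $\{S'<\infty\}$ agree on $\Omega_0$, up to a set that is null for $\mathbb P$ and $\mathbb Q$.

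Proposition 6.3 now proves (ii). It also shows that $\mathbb P$ and $\mathbb Q$ are equivalent on $\Omega_0\cap\{S<\infty\}$.

*Identification of the weight.* On that event, (10) and (15) give

$$
\frac{d\mathbb P}{d\mathbb Q}=\lim_{t\uparrow T}\frac{|\det\Theta_T|\,\gamma(w-x_t;\Lambda_t)}{D_t^v}\in(0,\infty).
$$

Inserting (16) in (5) gives $\Theta_T^\top\bar a_t\Theta_T=\bar A_t+O((T-t)^\theta)$. From (14), $w-x_t=\Theta_T\ell_t+O((T-t)^{2\theta})$. Consequently

$$
(w-x_t)^\top\Lambda_t(w-x_t)=\frac{\ell_t^\top\bar A_t\ell_t}{T-t}+O((T-t)^{3\theta-1}),
$$

and $|\det\Theta_T|\,\gamma(w-x_t;\Lambda_t)/q_t\to1$. Thus, for almost every $v$, we have $\varphi_t\to d\mathbb P/d\mathbb Q$, $\mathbb Q^v$-a.s. on $\{S<\infty\}$. Since $X_T=v$ under $\mathbb Q^v$, this proves (i).

Finally, under (a), formula (7) is the disintegration of $\mathbb P$ along $X_T$. This gives (b) and the last assertions of the theorem. Conversely, (b) implies $\mathbb P\ll\mathbb Q$, and then (ii) gives (a). ∎

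### 6.4 Proof of Theorem 4.2

Put

$$
\varepsilon_t=|A_t-\bar A_t|+\sqrt{T-t}\,(1+|b_t|^2),\qquad\lambda(t)=\frac{\|\varepsilon_t\|_p}{(T-t)^{1+d/(2p)}} .
$$

By (5),

$$
|A_t-\bar A_t|\le K\Big(T-t+|C_t-C_T|+(T-t)\int_0^t\frac{|C_s-C_T|}{(T-s)^2}\,ds\Big).
$$

Since $d/(2p)<1/2$, assumption (8) and Fubini's theorem give $\int_0^T\lambda\,dt<\infty$.

Fix a compact set $\mathcal K\subset\mathcal M$, and let $\mathcal K_j$ be its closed $j$-neighbourhood. Take $\delta\in(0,1)$ with $2\delta$ below the injectivity radius on $\mathcal K_3$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $v\in\mathcal K_3$, set

$$
k_t=k_t(v)=\chi(r_t/\delta)^2q_t,\qquad\zeta_t=\frac{\ell_t}{\sqrt{T-t}},\qquad\Psi_t=\Psi_t(v)=\frac{e^{-c\,r_t^2/(T-t)}}{(T-t)^{d/2}}\,1_{\{r_t\le\delta\}} .
$$

Here $c>0$ is chosen so that $\bar A\ge4c\,\mathrm{Id}$. Constants below may depend on $\mathcal K$ and $\delta$, but not on $v$ or $t$.

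**Step 1. Itô's formula for the kernel.** Within distance $\delta$ of $v$, the map $\ell$ is smooth, with $H_i\ell=-e_i+O(r)$ and $H_iH_j\ell=O(1)$. So there $d\ell=-(\mathrm{Id}+O(r))\,dZ+O(1)\,dt$, and Itô's formula gives

$$
\begin{aligned}
\frac{dq}{q}={}&\Big(\frac{\bar A\ell}{T-t}+O(|\zeta|^2)\Big)\cdot dM+\frac{\operatorname{tr}(\bar A^{-1}A-\bar AC)+\zeta^\top(\bar AC\bar A-A)\zeta}{2(T-t)}\,dt\\
&+O\Big(\frac{(1+|\zeta|^3)(1+|b|)}{\sqrt{T-t}}\Big)dt .
\end{aligned}
$$

The numerator of the middle term vanishes when $\bar A=A$, so it is $O((1+|\zeta|^2)|A-\bar A|)$. The cutoff has bounded first and second derivatives. Being a square, its squared gradient is at most $K$ times its value. The product rule therefore gives

$$
dk=\Gamma\,dt+\Big(k\,\frac{A\ell}{T-t}+\Sigma\Big)\cdot dM, \tag{17}
$$

where $\Sigma=0$ whenever $k=0$ and, with $0/0=0$,

$$
|\Gamma|+\frac{|\Sigma|^2}{k}+|b|^2k\le K(1+|\zeta|^4)\,q\,1_{\{r\le\delta\}}\frac{\varepsilon}{T-t}\le\frac{K\varepsilon\Psi}{T-t}. \tag{18}
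$$

The stochastic integrand in (17) is bounded on $[0,t]$ for each $t<T$. Since $\Psi_t\le(T-t)^{-d/2}$, Hölder's inequality gives

$$
\frac{\mathbb E[\varepsilon_t\Psi_t]}{T-t}\le\lambda(t)\,(\mathbb E\Psi_t)^{1-1/p}\le\lambda(t)\,(1+\mathbb E\Psi_t). \tag{19}
$$

**Step 2. A uniform bound.** Let $\rho(v)=(1-\operatorname{dist}(v,\mathcal K))_+$ and $\mu(t)=\sup_{v\in\mathcal K_1}\rho(v)^d\,\mathbb Ek_t(v)$. The function $\mu$ is locally bounded on $[0,T)$. We claim that

$$
\rho(v)^d\,\mathbb E\Psi_t(v)\le K(1+\mu(t)),\qquad v\in\mathcal K_1. \tag{20}
$$

We may assume $\sqrt{T-t}\le\delta/2$, since $\Psi_t$ is bounded otherwise. Suppose that $r_t\le\delta$ and that $v'$ is within $\sqrt{T-t}$ of $X_t$. Then $k_t(v')\ge K^{-1}(T-t)^{-d/2}$ and $\operatorname{dist}(v,v')^2\le2r_t^2+2(T-t)$. Such points $v'$ fill a volume at least $K^{-1}(T-t)^{d/2}$. Hence

$$
\Psi_t(v)\le K\int_{B(v,2\delta)}k_t(v')\,(T-t)^{-d/2}\exp\Big(-\frac{c\operatorname{dist}(v,v')^2}{2(T-t)}\Big)dv' .
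$$

Since $\rho$ is $1$-Lipschitz and $k_t\le K(T-t)^{-d/2}$, we also have

$$
\rho(v)^d\,\mathbb Ek_t(v')\le K\mu(t)+K\Big(\frac{\operatorname{dist}(v,v')}{\sqrt{T-t}}\Big)^d .
$$

Integrating in normal coordinates at $v$ proves (20).

By (17)–(20), $\mu(t)\le K+K\int_0^t\lambda(1+\mu)\,ds$. Gronwall's lemma shows that $\mu$ is bounded. Thus

$$
\mathbb E\Big[|\Gamma_t|+\frac{|\Sigma_t|^2}{k_t}+|b_t|^2k_t\Big]\le K\lambda(t),\qquad v\in\mathcal K. \tag{21}
$$

**Step 3. The limit under $\mathbb P$.** Let $F$ be bounded and $\mathcal F_s$-measurable, with $s<T$. By (17) and (21), the limit

$$
p_F(v)=\lim_{t\uparrow T}\mathbb E[Fk_t(v)]
$$

exists uniformly on $\mathcal K$. It is therefore continuous there.

Let $h$ be continuous and supported in $\mathcal K$. Normal coordinates at $X_t$ show that $\int h(v)k_t(v)\,dv\to h(X_T)$ boundedly. Hence

$$
\mathbb E[F\,h(X_T)]=\int h(v)\,p_F(v)\,dv. \tag{22}
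$$

We also record a consequence of (17). If $\varsigma$ is a stopping time with $k_\varsigma=0$ on $\{\varsigma<T\}$, then

$$
\mathbb E[k_t;\,\varsigma\le t]\le\mathbb E\int_{\varsigma\wedge T}^T|\Gamma|\,du. \tag{23}
$$

**Step 4. The limit under $\mathbb Q^v$.** Fix $v\in\mathcal K$ and $n$. Let $\xi$ be the process $k/D^v$ stopped at $\tau_n$. By (17), up to $\tau_n$,

$$
d\xi=\frac{\Gamma\,dt+\Sigma\cdot d\widehat M}{D^v}, \tag{24}
$$

where $\widehat M$ is a $\mathbb Q^{v,n}$-martingale. For $\mathcal F_t$-measurable $V\ge0$ we have $\mathbb E^{v,n}[V/D_t^v;\,t<\tau_n]\le\mathbb EV$. By (21), the drift in (24) thus has integrable total variation.

Since $\xi\ge0$, its continuous local martingale part is pathwise bounded below, and so converges. Hence $\xi$ converges $\mathbb Q^{v,n}$-a.s. On $\{\tau_n=T\}$ we have $\xi_t=\varphi_t$ near $T$, by Proposition 5.2. So $\varphi_T$ exists $\mathbb Q^v$-a.s.

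Next, take a smooth convex $\Phi$ with $\Phi=0$ on $[0,1]$ and $\Phi'=1$ on $[2,\infty)$. The functions $\Phi_R(u)=R\,\Phi(u/R)$ satisfy

$$
0\le\Phi_R'\le1,\qquad u\Phi_R''(u)\le K,\qquad(u-2R)_+\le\Phi_R(u)\le(u-R)_+ .
$$

Itô's formula for $\Phi_R(\xi)$, together with (21), localization and Fatou's lemma, gives for $s<t<T$

$$
\mathbb E^{v,n}(\xi_t-2R)_+\le\mathbb E^{v,n}(\xi_s-R)_++K\int_s^T\lambda\,du .
$$

Here $\xi_s$ is integrable. Take the upper limit as $t\uparrow T$, then let $R\to\infty$, and then $s\uparrow T$. This shows that $\xi_t$ is uniformly integrable along any sequence $t\uparrow T$, so it converges in $L^1(\mathbb Q^{v,n})$. For $F$ as in Step 3, we obtain

$$
\mathbb E^v[F\varphi_T;\,\tau_n=T]=\lim_{t\uparrow T}\mathbb E[Fk_t;\,t<\tau_n]. \tag{25}
$$

To remove $\tau_n$, let $\varsigma_n$ be the first time at which $\operatorname{dist}(x_0,X)\ge n$. Put $V^n_t=1\wedge\frac1n\int_0^t|b|^2du$. Then $1_{\{\tau_n\le t\}}\le1_{\{\varsigma_n\le t\}}+V_t^n$, and $k_{\varsigma_n}=0$ on $\{\varsigma_n<T\}$ for large $n$. By (23) and the product rule for $kV^n$,

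$$
\sup_{t<T}\mathbb E[k_t;\,\tau_n\le t]\le\mathbb E\int_0^T\Big(\big(1_{\{\varsigma_n\le u\}}+V_u^n\big)|\Gamma_u|+\frac{|b_u|^2k_u}{n}\Big)du .
$$

The right side tends to $0$ by (21) and dominated convergence. So (25) gives

$$
\mathbb E^v[F\varphi_T]=p_F(v). \tag{26}
$$

Finally, $q_t-k_t\to0$ uniformly, because it vanishes unless $|\ell_t|\ge\delta/2$. Thus $\mathbb E^v\varphi_t\le\mathbb Eq_t\to\mathbb E^v\varphi_T$. The lemmas of Fatou and Scheffé complete the proof of (i).

**Step 5. The conditional law.** The set $\mathcal K$ was arbitrary. By (22) and (26), $p_T$ is a continuous density of $X_T$. A monotone class argument extends the identity $\mathbb E[Fh(X_T)]=\int h(v)\,\mathbb E^v[F\varphi_T]\,dv$ to all bounded measurable $F$ and $h$. This identifies the conditional law.

Apply (23) to the first time $\varsigma\ge s$ at which $r\ge\delta$. Use (26) with $F=1_{\{\varsigma\le u\}}$ and let $u\uparrow T$. This gives

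$$
\sup_{v\in\mathcal K}\mathbb E^v\Big[\varphi_T;\ \sup_{t\ge s}r_t>\delta\Big]\le K\int_s^T\lambda\,du .
$$

For each small $\delta$, the right side tends to $0$ as $s\uparrow T$. So for bounded Lipschitz $f$, the function $v\mapsto\mathbb E^v[f(X)\varphi_T]$ is the uniform limit on $\mathcal K$ of the functions $\mathbb E^v[f(X_{\cdot\wedge s})\varphi_T]$. These are continuous by Step 3 and (26). Weak continuity follows, and averaging over a small ball about $v$ gives the limit formula in (ii).

**Step 6. Positivity.** On the event in (iii), $\varepsilon_t=O((T-t)^{\eta\wedge1/2})$. By Proposition 5.2, $k_t=q_t>0$ near $T$, and $|\zeta_t|=O((T-t)^{-\eta'})$ for every $\eta'>0$. By the first bound in (18), $|\Gamma|/k$ and $|\Sigma/k|^2$ are integrable near $T$. There (24) gives

$$
d\log\varphi=\Big(\frac\Gamma k-\frac{\Sigma^\top C\Sigma}{2k^2}\Big)dt+\frac\Sigma k\cdot d\widehat M .
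$$

By (M1), $\log\varphi_t$ has a finite limit. ∎

## 7. Examples

### 7.1 Jumps and irregular covariance

**Example 7.1.** Let $Z$ be a Lévy process with nondegenerate Gaussian part and Lévy measure $\nu$. Under $\mathbb P$ and each $\mathbb Q^{v,n}$, its jumps form a Poisson measure with intensity $dt\,\nu(dz)$. So $S$ is a.s. finite or a.s. infinite according as $\int_0^T\!\int\big(1\wedge\frac{|z|^2}{T-t}\big)\nu(dz)\,dt$ converges or diverges. Convergence is equivalent to

$$
\int_{|z|<1}|z|^2\log\frac1{|z|}\,\nu(dz)<\infty. \tag{27}
$$

Under (27), the conditioned and guided laws are equivalent for almost every $v$ with $\mathbb Q^v\neq0$, although the jumps are not guided. This covers stable jumps of every index below $2$.

Condition (27) fails for the Lévy measure $|z|^{-d-2}(\log|z|)^{-2}1_{\{|z|<1/2\}}dz$. For $\mathcal M=\mathbb R^d$, the endpoint still has a positive density and the guided process still ends at $v$. By Theorem 4.1(ii), its law is singular to that of the bridge for almost every $v$.

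**Example 7.2.** Continuity of $C$ at $T$ is neither necessary nor sufficient. Let $Z$ be continuous, $T=1$, and $C_t=f(1-\log(1-t))\,\mathrm{Id}$. We use the formula for $\mathcal E$ in the proof of Lemma 6.1.

For $f(s)=2+\sin(s^{1/3})$ we have $f'\in L^2(1,\infty)$, so $S<\infty$, although $C_t$ has no limit. For $f(s)=2+s^{-1/2}\sin s$, the function $C$ is continuous on $[0,1]$. However, $f(\cdot+h)-f\notin L^2(1,\infty)$ for $h\notin2\pi\mathbb Z$, so $S=\infty$.

### 7.2 The determinant in the weight

**Example 7.3.** Up to a deterministic factor, the weight used in the proofs in [13, Section 6] is $\psi_t/D^v_t$, with $\psi_t=\exp\big(-\ell_t^\top A_t\ell_t/(2(T-t))\big)$. On a compact manifold with bounded drift, its normalized expectations are $\mathbb E[F\psi_t]/\mathbb E[\psi_t]$.

Take $\mathcal M=\mathbb R/2\pi\mathbb Z$, $x_0=0$ and $dZ=\sigma(Z)\,dW$, with $Z_0=0$ and $\sigma=2+\tanh$. Then $Z$ has a positive continuous transition density $p^Z$ with Gaussian upper bounds [3]. For a bounded functional $F$ of the path up to time $s<T$, these bounds and a change of variables give

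$$
\lim_{t\uparrow T}\frac{\mathbb E[F\psi_t]}{\sqrt{2\pi(T-t)}}=\sum_{z\in v+2\pi\mathbb Z}\sigma(z)\,\mathbb E\big[F\,p^Z(s,Z_s;T,z)\big].
$$

The normalized limit is thus a mixture of the bridges of $Z$ to the points $z$, with weights proportional to $\sigma(z)\,p^Z(0,0;T,z)$. The conditional law has weights proportional to $p^Z(0,0;T,z)$. Since $\sigma$ is injective, the two mixtures give different laws to the winding number of $X$.

The weight $\psi_t/D_t^v$ is therefore biased in this example. The factor $(\det\bar A_t)^{1/2}$ in (6) removes the bias, as Corollary 4.3(ii) shows. For Brownian motion this factor equals $1$.

## References

1. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.* 23 (2013).
2. D. Applebaum and A. Estrade, Isotropic Lévy processes on Riemannian manifolds, *Ann. Probab.* 28 (2000).
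3. D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, *Bull. Amer. Math. Soc.* 73 (1967).
4. F. Baudoin, Conditioned stochastic differential equations: theory, examples and application to finance, *Stochastic Process. Appl.* 100 (2002).
5. J. Bierkens, F. van der Meulen and M. Schauer, Simulation of elliptic and hypo-elliptic conditional diffusions, *Adv. Appl. Probab.* 52 (2020).
6. J. M. C. Clark, The simulation of pinned diffusions, *Proc. 29th IEEE Conference on Decision and Control*, 1990.
7. M. Corstanje, F. van der Meulen and M. Schauer, Conditioning continuous-time Markov processes by guiding, *Stochastics* 95 (2023).
8. M. Corstanje, F. van der Meulen, M. Schauer and S. Sommer, Simulating conditioned diffusions on manifolds, arXiv:2403.05409.
9. B. Delyon and Y. Hu, Simulation of conditioned diffusion and application to parameter estimation, *Stochastic Process. Appl.* 116 (2006).
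10. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
11. N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, *Bernoulli* 16 (2010).
12. J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.
13. M. H. Jensen and S. Sommer, Simulation of conditioned semimartingales on Riemannian manifolds, arXiv:2105.13190.
14. Yu. M. Kabanov, R. S. Liptser and A. N. Shiryaev, Absolute continuity and singularity of locally absolutely continuous probability distributions I, II, *Math. USSR Sb.* 35 (1979) and 36 (1980).
15. N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.
16. T. G. Kurtz, É. Pardoux and P. Protter, Stratonovich stochastic differential equations driven by general semimartingales, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).
17. D. Lépingle, Sur le comportement asymptotique des martingales locales, *Séminaire de Probabilités XII*, Springer, 1978.
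18. R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed., Springer, 2001.
19. C. Mantegazza and A. C. Mennucci, Hamilton–Jacobi equations and distance functions on Riemannian manifolds, *Appl. Math. Optim.* 47 (2003).
20. J.-L. Marchand, Conditioning diffusions with respect to partial observations, arXiv:1105.1608.
21. J. Najnudel and A. Nikeghbali, A new kind of augmentation of filtrations, *ESAIM Probab. Stat.* 15 (2011).
22. H. Ruzayqat and E. Awadelkarim, Stochastic differential equations with coupled boundary conditions: solution paths, conditioned laws and their simulation, arXiv:2612.48303.
23. M. Schauer, F. van der Meulen and H. van Zanten, Guided proposals for simulating multi-dimensional diffusion bridges, *Bernoulli* 23 (2017).
24. C. Stricker and M. Yor, Calcul stochastique dépendant d'un paramètre, *Z. Wahrsch. Verw. Gebiete* 45 (1978).
25. J. Thompson, Brownian bridges to submanifolds, *Potential Anal.* 49 (2018).
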